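# Global Convergence of Deflationary Peak Minimization for Noisy QAM Mixtures With Windows of Constant Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimizing the peak output magnitude is a simple way to separate digital communication signals. The known global convergence proof for the deflationary algorithm requires noiseless data, a generic starting point, and a window of at least $4^p/2$ samples for $p$ sources. We remove these three requirements for unitary mixtures of independent, temporally i.i.d. sources with a common square QAM constellation in white Gaussian noise. The algorithm uses a new window at each iteration and small step sizes. At every positive noise level, a window length independent of $p$ gives almost sure convergence to perfect separation from every starting point. With sufficiently strong Gaussian dither in the peak search, four samples per window suffice. A version with finitely many iterations needs order $p^3$ iterations per source, up to logarithms, and does not accumulate deflation errors. We also show that the expected peak has spurious minima when noise and dither are both absent, and that our bound on the window length is nearly sharp in its exponent.**

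***Index Terms*—Adaptive filtering, blind source separation (BSS), bounded component analysis, dither, global convergence, subgradient.**

## I. Introduction

Digital communication signals take values in a bounded set, and this can be used to separate them without training data. Pham [2] used the range of the separator output as a criterion. Erdogan [3] proposed minimizing its peak magnitude by subgradient iterations.

In [1], Erdogan proved that the deflationary version of this algorithm converges to a perfect separator. The proof assumes that there is no noise, that the initial overall mapping has a single largest entry, and that the sample peak equals the ensemble peak for every separator. The last assumption forces the window to contain all $4^p$ corners of the source hypercube, up to sign. For five 64-QAM sources, a sample hits a given pair of opposite corners with probability below $2\cdot10^{-9}$. For noisy data, [1] introduces the expected window peak and reports that perfect separators are stationary points of it.

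Related work shows that the ensemble range has no spurious optima [4], and characterizes the stationary points of parallel algorithms for ideal range criteria [5], [6]. Dean *et al.* [7] obtain finite sample guarantees for a related determinant criterion, for at most four noiseless binary sources. To our knowledge, global convergence has not been proved for peak minimization with noise or with short windows.

More is known for other criteria. Li and Jordan [8] show that online kurtosis optimization from a random start has error $\sqrt{d/T}$ in dimension $d$ once the number of samples $T$ exceeds $d^4$, both up to logarithms. For a single non-Gaussian direction, about $d^3$ samples suffice, or $d^2$ after smoothing [9]. Batch methods need about $d^2$ samples [10].

In this paper, we keep the update direction of [1], draw a new window at each iteration, and change the step size. For a unitary mixture of i.i.d. symbols from a common square QAM constellation in white Gaussian noise, we obtain the following results.

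- At any positive noise level, all sufficiently long windows give an expected peak without spurious local minima. The required length does not depend on $p$. With enough Gaussian dither, length four suffices.
- The algorithm then converges almost surely from every starting point.
- With a finite number of iterations, every separator has the error order of [8] once $T$ exceeds $d^3$, up to logarithms, where $d=2p$. This holds from every starting point, and deflation errors do not accumulate.

The theorems also cover other symmetric finite alphabets. Our source class is narrower than those of [1] and [8], and we do not claim optimal sample complexity.

Several ideas come from earlier work. Comparing two coordinates at a time goes back to [11], and ratios of coordinates are tracked in [1] and [8]. Our source condition is a form of the hidden convexity of [12], which is applied to cumulant generating functions in [13]. Dither is used for blind equalization in [14], escape from saddle points through noise is analyzed in [15], and refinement in the full space controls deflation errors in [16]. The expected peak is not a sum of functions of single coordinates, so the framework of [12], [13] does not apply to it. Our main step is an inequality for its gradient that is uniform in the dimension.

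Section II describes the setup and states this inequality. Section III gives the algorithm, and Section IV analyzes its convergence. Section V contains examples that show the role of the hypotheses. Section VI concludes the paper.

## II. Blind Source Separation Setup for Short Windows

We use the following model.

- There are $p$ complex sources, collected in $\mathbf s_c(n)$. Their $d=2p$ real and imaginary parts, at all times, are independent copies of a symmetric random variable $s$. Its alphabet is finite, with largest element $1$.
- The observations are
$$\mathbf x(n)=\mathbf C\mathbf s_c(n)+\mathbf v_c(n),\tag{1}$$
where $\mathbf C$ is unknown and unitary, as in [1]. The noise is independent of the sources and has i.i.d. $\mathcal N(0,\tau_1^2)$ real and imaginary parts.
- For a unit separator $\boldsymbol\Theta$, the peak is sought among the values
$$Z(n)=\mathrm{Re}\{\boldsymbol\Theta^T\mathbf x(n)\}+\zeta(n),\qquad n=1,\dots,\Omega,\tag{2}$$
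where $\zeta(n)$ is optional, independent $\mathcal N(0,\tau_2^2)$ dither.

Put $\tau^2=\tau_1^2+\tau_2^2$. Either term may vanish, but we assume $\tau>0$ except in Example 1.

Let $\mathbf G=\boldsymbol\Theta^T\mathbf C$ and $\mathbf g=[\mathrm{Re}\,\mathbf G\ \ \mathrm{Im}\,\mathbf G]^T$. Let $\mathbf s$ stack $\mathrm{Re}\,\mathbf s_c$ and $-\mathrm{Im}\,\mathbf s_c$, and form $\mathbf v$ from $\mathbf C^H\mathbf v_c$ in the same way. Then $Z=\mathbf g^T\mathbf s+\tau\xi$, where $\xi$ is standard normal and independent of $\mathbf s$. The expected peak, which is the cost [1, (78)] when $\tau_2=0$, is
$$F(\mathbf g)=E\max_{n\le\Omega}|\mathbf g^T\mathbf s(n)+\tau\xi(n)|.\tag{3}$$
It is smooth on $\mathbb R^d$, and we write $\mathbf h=\nabla F$. The vectors $\pm\mathbf e_i$ correspond to perfect separators, with a phase ambiguity that is a multiple of $\pi/2$. Any other local minimum on the unit sphere is called *spurious*.

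Define
$$\sigma^2=Es^2,\quad \kappa=Es^4-3\sigma^4,\quad \Lambda(x)=\log Ee^{xs},\quad r(x)=\Lambda'(x)/x.$$
We will use the source condition
$$\kappa<0\quad\text{and}\quad r'(x)<0\ \text{ for all }x>0.\tag{S}$$

Every square QAM constellation with equiprobable symbols satisfies (S). With $Q$ levels per axis, $Ee^{xs}=\sinh(Qy)/(Q\sinh y)$, where $y=x/(Q-1)$. Put $u_n=y^2/(\pi n)^2$. The product formula for $\sinh$ gives
$$-x^3r'(x)=4\sum_{n\ge1}\left[\Big(\frac{Q^2u_n}{1+Q^2u_n}\Big)^2-\Big(\frac{u_n}{1+u_n}\Big)^2\right]>0.$$
The right side has exact order $x^4$ at zero. The left side is $-\kappa x^4/3+O(x^6)$, so $\kappa<0$.

Below, $c$ and $K$ are positive constants that may change from line to line. They depend only on the law of $s$ unless stated otherwise, and never on $p$ or $\mathbf g$.

*Theorem 1:* Put $w=1+1/\tau$, and assume one of the following.

- (a) Condition (S) holds and $\log\Omega\ge Kw^2\log^2(2w)$, for a sufficiently large $K$.
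- (b) Either $\kappa<0$ and $\Omega\ge4$, or $\kappa>0$ and $\Omega\le3$. In addition $\tau\ge\tau_0$, where $\tau_0$ depends only on $\Omega$ and the law of $s$.

Then there is $\lambda>0$, independent of $d$, such that every unit vector $\mathbf g$ satisfies
$$\frac{h_j}{g_j}-\frac{h_i}{g_i}\ \ge\ \lambda\,(g_i^2-g_j^2)\qquad\text{whenever }|g_i|\ge|g_j|>0.\tag{4}$$
The local minima of $F$ on the unit sphere are exactly the vectors $\pm\mathbf e_i$.

For $\tau\ge1$ we have $w\le2$, so (a) covers all but finitely many $\Omega$. Under (S), one value of $\tau_0$ therefore serves for all $\Omega\ge4$ and all $p$.

## III. Deflationary Adaptive Algorithm

There are $p$ phases. Each starts from an arbitrary unit vector orthogonal to the separators already obtained. An iteration reads $\Omega$ new samples, finds the index $n^*$ maximizing $|Z(n)|$, and sets
$$\underline{\boldsymbol\Theta}=\boldsymbol\Theta-\mu_t\,\mathrm{sign}(Z(n^*))\,\mathbf V\bar{\mathbf x}(n^*),\qquad \boldsymbol\Theta\leftarrow\underline{\boldsymbol\Theta}/\|\underline{\boldsymbol\Theta}\|.\tag{5}$$
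The update is skipped if $\underline{\boldsymbol\Theta}=0$. We consider two versions.

- *Ideal deflation.* As in [1], $\mathbf V$ projects onto the orthogonal complement of the limits of the earlier phases. The step sizes are $\mu_t=t^{-2/3}\log^2t$, $t\ge2$.
- *Finite deflation.* Here $\mathbf V=\mathbf I$, so earlier separators affect only the starting point. A phase has $T$ iterations with step $T^{-2/3}\log^2T$, followed by $T$ iterations with step $T^{-1}\log^2T$.

## IV. Convergence Analysis of the Deflationary Adaptive Algorithm

*Theorem 2:* Assume the model of Section II and either hypothesis of Theorem 1. The following hold with constants depending only on $\Omega$, $\tau$ and the law of $s$.

1. With ideal deflation, every phase converges almost surely, from every starting point, to a perfect separator of a new source.
2. With finite deflation and $T\ge Kd^3\log^8d$, the following event has probability at least $1-T^{-2}$. The $p$ outputs are each within distance $K\sqrt{d/T}\log^2T$ of perfect separators of $p$ distinct sources.
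3. Suppose also that $\tau_1=0$ and $P(s=0)=0$. On the event in part 2, continue any phase without dither, using the relaxation step of [1],
$$\mu=\frac{(|Z(n^*)|-1)_+}{2\|\mathbf x(n^*)\|^2}.$$
With conditional probability at least $1-KdT^{-1}\log^4T$, the squared error after $t$ further iterations is $O((1-c/d)^t)$ as $t\to\infty$.

Sections IV-A to IV-C prove Theorem 1, and Sections IV-D and IV-E prove Theorem 2.

### A. The Selected Sample

Let $P^*$ be the law of $\mathrm{sign}(Z(n^*))\,(\mathbf s(n^*),\xi(n^*))$, and let $E^*$ be its expectation. By symmetry, its density relative to the law $P$ of one sample is
$$2\Omega\,\psi(Z),\qquad \psi(z)=1_{\{z>0\}}P(|Z|<z)^{\Omega-1}.\tag{6}$$
The maximizer is almost surely unique, so $\mathbf h=E^*\mathbf s$.

For fixed $\mathbf s$, the density (6) is nondecreasing in $\xi$. Chebyshev's association inequality therefore bounds the negative part of $\xi$:
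$$E^*\xi_-^6\le E\xi_-^6\le15.\tag{7}$$

For $\beta>0$, put
$$\Gamma(\beta)=\log Ee^{\beta Z},\qquad z_\beta=\Gamma'(\beta),\qquad I(\beta)=\beta z_\beta-\Gamma(\beta).$$
Let $P_\beta$ have density $e^{\beta Z-\Gamma(\beta)}$. Under $P_\beta$ the coordinates remain independent, $s_i$ has variance $\Lambda''(\beta g_i)$, and $\xi\sim\mathcal N(\beta\tau,1)$. Since $\tau^2\le\Gamma''\le1+\tau^2$,
$$\beta^2\tau^2/2\le I(\beta)\le\beta^2(1+\tau^2)/2.\tag{8}$$

*Lemma 1:* Suppose $P_\beta(|Z-z_\beta|\le\eta)\ge q$ and $\Omega=q^{-1}e^{I(\beta)+\beta\eta+y}$. Then every event $\mathcal A$ satisfies
$$P^*(\mathcal A)\le 2q^{-1}e^{2\beta\eta+y}P_\beta(\mathcal A)+\exp(-e^y).$$

*Proof:* We have $dP/dP_\beta=e^{-I(\beta)-\beta(Z-z_\beta)}$. Hence $P(Z\ge z_\beta-\eta)\ge e^y/\Omega$, and the window peak is below $z_\beta-\eta$ with probability at most $\exp(-e^y)$. On $\{Z\ge z_\beta-\eta\}$, (6) gives $dP^*/dP_\beta\le2\Omega e^{-I(\beta)+\beta\eta}$. ∎

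### B. Comparison of Two Sources

By permutation and sign symmetry, it suffices to prove (4) for $g_1=a\ge g_2=b>0$. For smooth $H$ and $A\ge B>0$, define
$$D_H(A,B)=E\big[(s_2/B-s_1/A)\,H(As_1+Bs_2)\big].$$

Let $s^\circ$, independent of $s$, have density $\sigma^{-2}E[s1_{\{s>x\}}]$ on $[-1,1]$. This is the zero bias law [17]. Its density is bounded and symmetric, and $E[sf(s)]=\sigma^2Ef'(s^\circ)$ for smooth $f$. Therefore
$$\begin{aligned}D_H&=\sigma^2E\big[H'(As+Bs^\circ)-H'(Bs+As^\circ)\big]\\&=\sigma^2\int_B^AE\big[(s-s^\circ)\,H''(xs+(A+B-x)s^\circ)\big]dx.\end{aligned}\tag{9}$$
Since $E(s-s^\circ)=0$, we may subtract $H''(0)$ inside the integral. This gives
$$|D_H|\le2(A^2-B^2)\sup_{|y|\le A+B}|H'''(y)|.\tag{10}$$

Put $U=as_1+bs_2+\tau\xi$, $W=Z-U$, and
$$\Delta(u)=E[s_2/b-s_1/a\mid U=u].$$
The density (6) depends only on $U+W$, and $W$ is independent of $(s_1,s_2,U)$. Thus
$$h_2/b-h_1/a=E^*\Delta(U).\tag{11}$$

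*Lemma 2:* With $N=\tau^{-1}+(|u|+2)\tau^{-2}$,
$$|\Delta(u)|\le KN^3(a^2-b^2).\tag{12}$$
Under (S), there is $K_0\ge1$ such that
$$\Delta(u)\ge c(1+\tau)^{-3}(a^2-b^2)\quad\text{for }u\ge a+b+K_0\tau.\tag{13}$$

*Proof:* Given $U=u$, the law of $(s_1,s_2)$ is reweighted by $\exp(-(u-as_1-bs_2)^2/2\tau^2)$. Let $m(a,b)$ be the resulting mean of $s_1$, for $(a,b)\in[-1,1]^2$.

The first and second partial derivatives of the exponent in $(a,b)$ are bounded by $N$ and $N^2$, and the higher ones vanish. The third partial derivatives of $m$ are therefore bounded by $KN^3$. Moreover, $m$ is odd in $a$ and even in $b$. It follows that
$$\tilde m(a,b)=m(a,b)/a=\int_0^1(\partial_1m)(ta,b)\,dt$$
is even in both variables, with $|\partial_1\tilde m|\le KN^3|a|$ and $|\partial_2\tilde m|\le KN^3|b|$. Now $\Delta=\tilde m(b,a)-\tilde m(a,b)$. Integrating along the two segments through $(b,b)$ proves (12).

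For (13), put
$$\theta=\frac{u-a-b}{\tau^2},\quad A=\theta a,\quad B=\theta b,\quad \epsilon=\frac1{2\theta^2\tau^2}\le\frac1{2K_0^2}.$$
The conditional weight is proportional to $H(As_1+Bs_2)$, where
$$H(y)=e^{-R-\epsilon R^2},\qquad R=A+B-y\ge0.$$
Hence $\Delta=\theta D_H/EH$, and $EH\le1$. Write $H=H_0+H_1$ with $H_0=e^{-R}$. The derivatives of $H_1$ up to order three are bounded by $K\epsilon e^{-R/2}$.

Since the alphabet is finite, $\Lambda'(x)\to1$ and $\Lambda''(x)\le Ke^{-c|x|}$. Thus $-r'(x)\sim x^{-2}$ at infinity, while $-r'(x)\sim|\kappa|x/3$ at zero. By (S) and compactness, $-r'(x)\ge cx(1+x)^{-3}$ for all $x>0$. Also $e^{\Lambda(x)-x}\ge P(s=1)$. Consequently
$$D_{H_0}=e^{\Lambda(A)-A+\Lambda(B)-B}\big(r(B)-r(A)\big)\ge cJ,\qquad J=\int_B^A\frac{x\,dx}{(1+x)^3}.$$

We claim that $|D_{H_1}|\le K\epsilon J$. For $A\le2$, this follows from (10). For $A>2$, use $|s-s^\circ|\le(1-s)+(1-s^\circ)$ in (9). The finite alphabet and the bounded density of $s^\circ$ give
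$$E[(1-s)e^{-x(1-s)/2}]+E[(1-s^\circ)e^{-x(1-s^\circ)/2}]\le K(1+x)^{-2}.$$
Therefore $|D_{H_1}|\le K\epsilon\int_B^A(1+x)^{-2}dx$. This integral is at most $2J$ if $B\ge1$. If $B<1$, it is at most $1$, while $J\ge c$. The claim follows.

For large $K_0$, we obtain $\Delta\ge c\theta J$. Since $A\le\theta$, this is at least $c\theta^3(1+\theta)^{-3}(a^2-b^2)$. Finally, $\theta\ge1/\tau$ gives (13). ∎

### C. Proof of Theorem 1

*Case (a).* Choose $\beta>0$ so that $\Omega=3w\,e^{I(\beta)+25\beta\tau}$, and put $y=\beta\tau$. By (8),
$$\log\Omega\le y^2w^2/2+25y+\log3w.$$
The hypothesis thus ensures $y\ge K_1\log2w$, with $K_1$ as large as we wish.

We first show that
$$P_\beta(|Z-z_\beta|\le24\tau)\ge1/(3w).\tag{14}$$
Under $P_\beta$, split $Z-z_\beta$ into three independent centered parts.

- The Gaussian part has magnitude at most $2\tau$ with probability at least $3/4$.
- The terms with $|g_i|>\tau$ have total variance at most $Ke^{-cy}\le w^{-2}\le\tau^2$. By Chebyshev's inequality, the same conclusion holds for their sum.
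- The other terms are each bounded by $2\tau$ and have total variance $\varsigma^2\le1$. If $\varsigma\le10\tau$, their sum has magnitude at most $20\tau$ with probability at least $3/4$. Otherwise, the Berry–Esseen theorem bounds the error of the normal distribution function by $2\tau/\varsigma$. The probability is then at least $P(|\xi|\le20\tau/\varsigma)-4\tau/\varsigma\ge5\tau/\varsigma\ge1/w$.

Multiplying these bounds proves (14).

Let $\mathcal B=\{U<a+b+K_0\tau\}$ and $R_0=a(1-s_1)+b(1-s_2)$. As $y\ge4K_0$, the event $\mathcal B$ implies that $\xi<y/2$ or $R_0>y\tau/4$. Under $P_\beta$, the law of $(s_1,s_2)$ is reweighted by $e^{-\beta R_0}$, whose mean is at least $P(s=1)^2$. Hence
$$P_\beta(\mathcal B)\le e^{-y^2/8}+Ke^{-y^2/4}.$$
Lemma 1 now gives
$$P^*(\mathcal B)\le Kw\,e^{49y-y^2/8}+\exp(-e^y).\tag{15}$$

At $u=U$ we have $N\le4w^2(1+|\xi|)/(1+\tau)$. On $\mathcal B$ we have $\xi\le K_0+4/\tau$, so (7) yields $E^*[(1+|\xi|)^61_{\mathcal B}]\le Kw^6$. By (11)–(13) and the Cauchy–Schwarz inequality,
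$$\frac{h_2}b-\frac{h_1}a\ge\frac{a^2-b^2}{(1+\tau)^3}\Big[c\big(1-P^*(\mathcal B)\big)-Kw^9P^*(\mathcal B)^{1/2}\Big].$$
For large $K_1$, (15) makes the bracket at least $c/2$. This proves (4).

*Case (b).* Here constants may depend on $\Omega$. By (6), the left side of (4) is $D_H(a,b)$ with $H(y)=2\Omega E\psi(y+W+\tau\xi)$. Differentiating the Gaussian density gives
$$H^{(k)}(y)=2\Omega\tau^{-k}E[\psi(y+W+\tau\xi)\mathrm{He}_k(\xi)],$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. In particular, $|H^{(4)}|\le K\tau^{-4}$. Direct expansion gives $D_{y^3}=-\kappa(a^2-b^2)$. Applying (10) to $H(y)-H'''(0)y^3/6$, we get
$$D_H=(a^2-b^2)\big[-\kappa H'''(0)/6+O(\tau^{-4})\big].$$

Let $\phi$ be the standard normal density, $\Phi(z)=P(|\xi|<z)$, and $\psi_0(z)=1_{\{z>0\}}\Phi(z)^{\Omega-1}$. Since $E|\mathbf g^T\mathbf s|\le1$, we have $|\psi(\tau z)-\psi_0(z)|\le\Omega/\tau$. The function $y\mapsto E[\psi_0(\xi+y)\mathrm{He}_3(\xi)]$ has a bounded derivative, and $E|W|\le1$. Uniformly in $d$ and $\mathbf g$, therefore,
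$$D_H=\frac{a^2-b^2}{\tau^3}\Big[-\frac{\kappa\gamma_\Omega}6+O(\tau^{-1})\Big],\qquad \gamma_\Omega=2\Omega\int_0^\infty\Phi^{\Omega-1}\mathrm{He}_3\,\phi\,dz.\tag{16}$$

It remains to find the sign of $\gamma_\Omega$. We have $\mathrm{He}_3\phi=-((z^2-1)\phi)'$, so $\gamma_1<0$. For $\Omega\ge2$, integration by parts shows that $\gamma_\Omega$ has the sign of $m_\Omega-1$. Here $m_\Omega$ is the mean of $z^2$ under the density proportional to $\Phi^{\Omega-2}e^{-z^2}$ on $z>0$.

Reweighting by an increasing function increases this mean, so $m_\Omega$ increases with $\Omega$. As $\Phi(z)/z$ strictly decreases, comparison with $ze^{-z^2}$ gives $m_3<1$. On the other hand,
$$e^{z^2/6}\,\Phi(z)/z\ \propto\int_0^1e^{z^2(1/6-t^2/2)}dt$$
is convex in $z^2$ with zero initial slope, and hence increasing. Comparison with $z^2e^{-4z^2/3}$ gives $m_4\ge9/8$. Thus
$$\gamma_\Omega<0\ \text{ for }\Omega\le3,\qquad\gamma_\Omega>0\ \text{ for }\Omega\ge4,\tag{17}$$
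and (16) proves (4).

*Local minima.* Replace $(a,b)$ by $(\sqrt{a^2+t},\sqrt{b^2-t})$. By (4), $dF/dt\le-\lambda t$ for $0<t<b^2$. So no vector with two nonzero entries is a local minimum. The vectors $\pm\mathbf e_i$ have equal cost, and are therefore all global minima. ∎

### D. Evolution of the Overall Mapping

From here to the end of Section IV, constants may depend on $\Omega$ and $\tau$. For $\mathbf V=\mathbf I$, (5) normalizes $\mathbf g-\mu_t\mathbf Y$, where
$$\mathbf Y=\mathrm{sign}(Z(n^*))\,(\mathbf s+\mathbf v)(n^*).$$
Ideal deflation gives the same recursion on the coordinates of the remaining sources. Conditionally on the past, $\mathbf Y$ has three properties.

- Since $E[\mathbf v\mid\mathbf s,\xi]$ is parallel to $\mathbf g$, so is $E\mathbf Y-\mathbf h$. Thus (4) holds with $E\mathbf Y$ in place of $\mathbf h$.
- For $x>0$, $P(|Y_j|>1+x)\le2\Omega e^{-x^2/2\tau^2}$.
- For $i\ne j$ and $\alpha_1^2+\alpha_2^2=1$,
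$$E(\alpha_1Y_i+\alpha_2Y_j)^2\ge c.\tag{18}$$

To see (18), put $X=\alpha_1(s_i+v_i)+\alpha_2(s_j+v_j)$. The left side is $\Omega E[X^2\mathcal U^{\Omega-1}]$, where $\mathcal U$ is the distribution function of $|Z|$ evaluated at $|Z|$, and is uniform on $(0,1)$. This is at least $u^{\Omega-1}(EX^2-\sqrt{uEX^4})$ for every $u\in(0,1)$. A small constant $u$ gives (18).

Put $L=\log T$. Consider a run of at most $3T$ iterations with steps in $[\mu/3,\mu]$, where $T^{-1}\le\mu\le T^{-2/3}L^2$. The assumption $T\ge Kd^3\log^8d$ gives
$$\mu d^2L^3\le c_1,\tag{19}$$
with $c_1$ as small as we wish.

For the analysis, clip each $Y_j$ at $\pm K\sqrt L$. For large $K$, this alters the run with probability at most $T^{-10}$. It changes first and second moments by at most $T^{-10}$, which the error terms below absorb. From now on, write
$$a=\|\mathbf g\|_\infty\ge d^{-1/2},\qquad\rho_j=|g_j|/a,\qquad\nu=\mu\sqrt L/a.$$
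By (19), $\nu/\sqrt\mu$ is as small as we wish. The first lemma shows that small entries stay small and decay.

*Lemma 3:* Let $2\le D\le d$ and $\epsilon_D=K_2LD\sqrt\mu$, with $K_2$ a large constant. Suppose $\rho_j\le1/2$ at a stopping time $t_1$. Except with conditional probability $T^{-10}$,
$$\rho_j(t)\le\tfrac54\rho_j(t_1)e^{-c\mu(t-t_1)/D}+4\epsilon_D\le\tfrac23\tag{20}$$
for all $t\ge t_1$ in the run, up to and including the first such time at which $a^{-2}>D$.

*Proof:* We choose $c_1$ after $K_2$, so that $\epsilon_D\le1/100$. Let $\ell$ be an even integer in $[60L,60L+2]$. Suppose that currently $\rho_j\le2/3$ and $a^{-2}\le D$. Let $i$ be a peak index and put $x=g_j/g_i$. Normalization does not affect this ratio, so its increment is
$$\delta=-\mu_t(g_iY_j-g_jY_i)/g_i^2+O(\nu^2),\qquad|\delta|\le K\nu.$$
The next value of $\rho_j$ is at most $|x+\delta|$.

If $|x|<\epsilon_D$, then $|x+\delta|\le2\epsilon_D$. Otherwise $\ell|\delta/x|\le1$, and (4) gives
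$$E(1+\delta/x)^\ell\le1-\ell\lambda\mu a^2/6+K\ell^2\nu^2/\epsilon_D^2\le1-c\ell\mu/D.$$
The last step uses $\ell\nu^2/\epsilon_D^2\le K\mu a^2/K_2^2$. In both cases,
$$E\rho_j(t+1)^\ell\le(1-c\ell\mu/D)\rho_j(t)^\ell+(2\epsilon_D)^\ell.$$

Let $N_t=\rho_j(t)^\ell$ if $\rho_j\le2/3$ and $a^{-2}\le D$ throughout $[t_1,t)$, and let $N_t=0$ otherwise. Iterating, and using $(3T)^{1/\ell}\le3/2$, gives
$$EN_t\le\big(\rho_j(t_1)e^{-c\mu(t-t_1)/D}+3\epsilon_D\big)^\ell.$$
By Markov's inequality, $N_t$ exceeds $(5/4)^\ell$ times this bound for some $t$ with probability at most $3T(4/5)^\ell\le T^{-10}$. Outside that event, (20) follows by induction on $t$. ∎

The next lemma replaces the single peak assumption of [1].

*Lemma 4:* Let $\mu=T^{-2/3}L^2$ and $i\ne j$. Except with probability $T^{-10}$, $\min(\rho_i,\rho_j)\le1/2$ at some time in the first $T/2$ iterations.

*Proof:* While both ratios exceed $1/2$, a step cannot change the signs of $g_i$ and $g_j$. We may take both to be positive. The increment of $R=(g_i-g_j)/(g_i+g_j)$ is
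$$\delta=2\mu_t\frac{g_iY_j-g_jY_i}{(g_i+g_j)^2}+O(\nu^2).$$
By (4), (18) and (19),
$$\mathrm{sign}(R)E\delta\ge c\mu a^2|R|-K\nu^2,\qquad E\delta^2\ge c\mu^2/a^2,\qquad|\delta|\le\sqrt\mu.$$

Define $V$ by $V(0)=V'(0)=0$ and $V''(x)=1/(|x|+\sqrt\mu)$. On $[-1,1]$, we have $0\le V\le L$ and $|V'(x)|=\log(1+|x|/\sqrt\mu)\le L$. Taylor's formula gives
$$EV(R+\delta)-V(R)\ge c\mu a^2|RV'(R)|-\frac{K\mu^2L}{a^2}|V'(R)|+\frac{c\mu^2}{a^2(|R|+\sqrt\mu)}.\tag{21}$$

If $|R|\ge K_3\mu Ld^2$, with $K_3$ large, the negative term is at most half the first term in magnitude. Otherwise, (19) and the size of $T$ make $L^2(|R|+\sqrt\mu)$ as small as we wish. The negative term is then at most half the last term.

The two positive terms sum to at least $c\mu^{3/2}$. For $|R|\le\sqrt\mu$, the last term alone suffices. For $|R|>\sqrt\mu$, use $|V'(R)|\ge\log2$ and the arithmetic–geometric mean inequality.

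Thus $V(R)$ has drift at least $c\mu^{3/2}=cL^3/T$ until one ratio is at most $1/2$. By optional stopping, from any state this occurs within $KT/L^2$ iterations with probability at least $1/2$. There are $cL^2$ such blocks in $T/2$ iterations, and $2^{-cL^2}\le T^{-10}$. ∎

### E. Proof of Theorem 2

Take $\mu=T^{-2/3}L^2$ and a run of between $T$ and $3T$ iterations. We claim the following, except with probability $T^{-3}$. There is an index $i$, with $\rho_i>1/2$ initially, such that from the $T$th iteration onward $g_i$ has constant sign and
$$\rho_j\le KL\sqrt\mu\qquad\text{for all }j\ne i.\tag{22}$$

For each $j$, apply Lemma 3 with $D=d$ at the first time that $\rho_j\le1/2$. After that time, $j$ is never a peak index. By Lemma 4, within $T/2$ iterations this has happened to all indices but one. The remaining index $i$ stays the peak, and the steps are too small to change its sign.

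After $KdL/\mu$ further iterations, (20) gives $\rho_j\le5\epsilon_d$ for all $j\ne i$, for the rest of the run. Whenever all these ratios are at most $5\epsilon_D$, (19) gives
$$a^{-2}=\sum_j\rho_j^2\le1+25d\epsilon_D^2\le1+D/4\le\max(2,D/2).$$
We may therefore apply Lemma 3 again with $\max(2,D/2)$ in place of $D$, and repeat until the round with $D=2$ is complete. A round takes $KDL/\mu$ iterations, so all rounds take at most $KdL/\mu\le T/2$. A union bound over the $O(d^2)$ applications of the lemmas, and the clipping event, proves the claim.

*Part 1.* For large $T$, the steps on $[T,4T]$ lie in $[\mu_T/3,\mu_T]$. Apply the claim with $T=2^k$. By the Borel–Cantelli lemma, almost surely (22) holds on $[2T,4T]$ for all large $k$. Consecutive intervals share an endpoint, so the index and sign agree. Hence $\mathbf g$ converges to some $\pm\mathbf e_i$. Induction over the phases completes the proof.

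*Part 2.* After the first $T$ iterations, (22) holds. Apply Lemma 3 to the second half, with $D=2$ and step $L^2/T$. By (19), (20) and (22), $a^{-2}$ never exceeds $2$. At the end, $\rho_j\le KL^2/\sqrt T$ for $j\ne i$, so the error is at most $\epsilon=KL^2\sqrt{d/T}$.

Suppose an earlier output is within $\epsilon$ of a perfect separator of source $m$. Orthogonality gives $|G_m|\le\epsilon\le1/(2\sqrt d)$ at the start of the present phase. Both real coordinates of that source then have $\rho_j\le1/2$, so the claim excludes them as the final peak. Thus each phase finds a new source, with the same error bound. The total failure probability is at most $2pT^{-3}\le T^{-2}$.

*Part 3.* By symmetry, write $\mathbf g=(a,\mathbf g')$ with $a>0$. Put $b=\|\mathbf g'\|$ and $\Psi=b^2/a^2$, and suppose $b\le b_0$ for a small constant $b_0$. Let $f$ be the peak and $(s_1,\mathbf s')$ the selected signed sample.

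If $f>1$, then $\mathbf g'^T\mathbf s'\ge f-1$ and $\|\mathbf s\|>1$. Hence $\mu\le b/2$ and
$$\|\mathbf g'-\mu\mathbf s'\|^2\le b^2-\tfrac32\mu(f-1).$$
The first coordinate is at least $a-\mu$ before normalization. So the next value of $\Psi$ is at most $(1+K\mu)\Psi-\mu(f-1)$. This also holds for $f\le1$, when $\mu=0$.

We have $cd\le\|\mathbf s\|^2\le d$ and $E(f-1)_+\le\Omega b$, so $E\mu\le Kb/d$. By symmetry and the Paley–Zygmund inequality, the first sample has $s_1=1$ and $\mathbf g'^T\mathbf s'\ge\sigma b/2$ with probability at least $c$. In that event $f-1\ge\sigma b/2-b^2$, so $E\mu(f-1)\ge cb^2/d$.

For small $b_0$, it follows that $(1-c/d)^{-t}\Psi_t$, stopped when $b>b_0$, is a nonnegative supermartingale. It is almost surely bounded, and the probability of stopping is at most $K\Psi_0\le KdL^4/T$. ∎

## V. Examples

The following analytical examples show the limits of Theorem 1. Let $\Omega^*(d,\tau)$ be the supremum of the window lengths for which $F$ has a spurious local minimum.

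*Example 1 (no noise and no dither):* If $\tau=0$, then $\mathbf g=(\mathbf e_1+\mathbf e_2)/\sqrt2$ is a strict local minimum for every $\Omega$.

Swapping the first two coordinates and negating the others preserves $F$. This map fixes $\mathbf g$ and negates each $\mathbf u\perp\mathbf g$. So $F(\mathbf g+\mathbf u)$ is the average of $F(\mathbf g\pm\mathbf u)$. For each window, convexity shows that the average of the two peaks is at least the peak at $\mathbf g$.

If $s_1(n)=-s_2(n)$ throughout the window, the excess is $\max_n|\mathbf u^T\mathbf s(n)|$. Such windows have positive probability, and their possible samples span $\mathbf g^\perp$. Thus $F(\mathbf g+\mathbf u)-F(\mathbf g)$ is at least a positive multiple of $\|\mathbf u\|$. Normalization changes the cost by only $O(\|\mathbf u\|^2)$.

*Example 2 (at most three samples):* Let $\kappa<0$, $\Omega\le3$, and $\tau$ be large. By (16) and (17), the left side of (4) is negative whenever $|g_i|>|g_j|$. No perfect separator is then a local minimum. The length four in Theorem 1(b) is therefore the smallest possible.

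For the remaining examples, let $\mathbf g$ have $k$ entries equal to $k^{-1/2}$ and the rest zero. Let $\mathbf u\perp\mathbf g$ be a unit vector. By symmetry, $E[\mathbf u^T\mathbf s\mid Z]=0$, so $\mathbf g$ is stationary. Let $f_Z$ be the density of $Z$, and put $q(z)=f_Z(z)E[(\mathbf u^T\mathbf s)^2\mid Z=z]$. We have
$$F(\mathbf g+t\mathbf u)=\int_0^\infty\big[1-P(|Z+t\mathbf u^T\mathbf s|<z)^\Omega\big]dz.$$
At $t=0$, the probability inside has first derivative $0$ and second derivative $2q'(z)$. For $\Omega\ge2$, the second derivative of $F$ along the great circle in direction $\mathbf u$ is therefore
$$2\Omega\int_0^\infty\psi'q\,dz-E^*\mathbf g^T\mathbf s\;=\;E^*\big[(\mathbf u^T\mathbf s)^2\xi/\tau-\mathbf g^T\mathbf s\big].\tag{23}$$
The first form uses integration by parts, and the second differentiates the Gaussian density in $q$.

Let $\bar s$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of the $k$ active coordinates. Averaging $(\mathbf u^T\mathbf s)^2$ over their permutations and over the other coordinates gives a convex combination of $\hat\sigma^2$ and $\sigma^2$. For $k=d$, it gives $\hat\sigma^2$.

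*Example 3 (sources violating (S)):* Suppose $r'(x_0)>0$ for some $x_0>0$. Then, for each fixed $\tau>0$ and all large $d$,
$$\log\Omega^*(d,\tau)\ge x_0^2\tau^2d/2.$$

Take $k=d$ and $\beta=x_0\sqrt d$. By Chebyshev's inequality, Lemma 1 applies with $\eta=2(1+\tau)$ and probability bound $3/4$. Choose $y\in[\sqrt d,\sqrt d+1]$ so that $\Omega$ is an integer. By (8), $\log\Omega\ge x_0^2\tau^2d/2$.

Under $P_\beta$, the vector $(\bar s,\hat\sigma^2,\xi/\sqrt d)$ tends to $(\Lambda'(x_0),\Lambda''(x_0),\tau x_0)$. Any fixed deviation has probability exponentially small in $d$. The factor in Lemma 1 is only $e^{O(\sqrt d)}$, so the same limit holds in $P^*$-probability.

By (7) and Fatou's lemma, the lower limit of (23) divided by $\sqrt d$ is at least
$$x_0\Lambda''(x_0)-\Lambda'(x_0)=x_0^2r'(x_0)>0.$$
The value of (23) does not depend on $\mathbf u$ here, so $\mathbf g$ is a strict local minimum.

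*Example 4 (dependence on the noise level):* For equiprobable square QAM, all sufficiently small $\tau$, and $d\ge\tau^{-2}$,
$$c\,\tau^{-2}\le\log\Omega^*(d,\tau)\le K\tau^{-2}\log^2(1/\tau).\tag{24}$$

The upper bound is Theorem 1(a). For the lower bound, let $\delta=2/(Q-1)$ be the level spacing, and take $k=\lfloor c_0\tau^{-2}\rfloor$ with a small $c_0\le\min(1,\delta^2)$. The mass function $P_k$ of $s_1+\dots+s_k$ is symmetric and log-concave, being a convolution of discrete uniform laws. Choose a point $x$ in its support with $x/k\in[1-\delta/3,1-\delta/6]$.

Hoeffding's inequality gives $P_k(x)\le e^{-k/18}$. The central mode has mass at least $1/(Qk)$ and is at most $Qk$ lattice steps from $x$. The endpoint $k$ has mass $Q^{-k}$ and is at least $k/6$ steps from $x$. For large $k$, log-concavity therefore gives
$$P_k(x+j\delta)\le e^{-cj}P_k(x),\qquad P_k(x-j\delta)\le Q^{6j}P_k(x),\qquad j\ge0.$$
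Since $\tau\sqrt k\le\delta$, summing against the Gaussian tail yields $P(Z\ge x/\sqrt k)\le KP_k(x)$.

Take $\Omega=\lceil1/P_k(x)\rceil\ge e^{k/18}$. On $[x/\sqrt k,\,x/\sqrt k+\tau]$, we have $f_Z\ge cP_k(x)/\tau$ and
$$\psi'(z)=2(\Omega-1)P(|Z|<z)^{\Omega-2}f_Z(z)\ge c/\tau.$$
When $\bar s=x/k$, every alphabet point is at least $\delta/6$ from $\bar s$, so $\hat\sigma^2\ge c$. Hence $q\ge cP_k(x)/\tau$ on the same interval.

It follows that (23) is at least $c/\tau-\sqrt k$, with $c$ independent of $c_0$ and $\mathbf u$. This is positive for small $c_0$, which proves (24).

## VI. Conclusion

We proved global convergence of deflationary peak minimization with a window length independent of the number of sources. The result rests on the following assumptions.

- The real and imaginary source components are i.i.d. with a symmetric finite alphabet.
- The mixture is unitary, the noise is white and Gaussian, and each iteration uses a new window.
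- The source law, the window length, and the combined level of noise and dither satisfy Theorem 1.

For equiprobable square QAM, the last assumption holds at every positive noise level with a sufficiently long window, and with four samples under sufficiently strong dither. No corner point needs to be observed, and the starting point is arbitrary. Up to logarithms, order $p^4$ samples suffice for all phases together.

The constants were not optimized, and the one in Theorem 1(a) is very large. Reuse of a single window, estimated whitening, and sources with different constellations are not covered.
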